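# Boosting in Real Time: How You Can Use the One-Sided HP Filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the Hodrick–Prescott (HP) filter can be boosted without using future observations. Let the trend be integrated of order $d$ and the smoothing parameter be of order $n^4$ or larger. Iterating the one-sided HP filter is consistent, but its best mean squared error has exact order $n^{-(2d-1)/(2d+1)}$, which is never optimal. A weighted average of the same iterates attains the optimal order $n^{-(2d-1)/(2d)}$ for every $d$, and explicit weights attain the constant of the best linear filter. The explanation is a duality: the weights placed on iterations and the resulting weights on past observations are asymptotically Hankel transforms of each other. For $d\ge3$ the averaged filter converges faster than the two-sided boosted filter under any tuning, both at the end of the sample and on average over it.

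> *Filtered values at the end of the sample are very different from those in the middle ...* Hamilton (2018)

> *$L_2$Boosting with cubic smoothing splines has the capability to adapt to higher-order smoothness of the true underlying function ...* Bühlmann and Hothorn (2007)

## 1 Introduction

Policy decisions depend on where an economy stands relative to its trend today, and today's trend must be estimated without tomorrow's data. The filter of Hodrick and Prescott (1997) is therefore often run in one-sided form, as in the forecasting work of Stock and Watson (1999) and in the Basel III credit gap.

For data $x_{1:t}=(x_1,\dots,x_t)'$, the HP trend is

$$
S_tx_{1:t}=\arg\min_{f}\Big\{\sum_{s=1}^t(x_s-f_s)^2+\lambda\sum_{s=3}^t(\Delta^2f_s)^2\Big\}. \tag{1}
$$

The one-sided filter solves (1) at each date and keeps the last fitted value.

Phillips and Shi (2021, hereafter PS) strengthen the two-sided filter by applying it repeatedly to its own residual. They hold $\lambda$ at the order $n^4$, which Phillips and Jin (2021) associate with empirical practice, and let the number of passes $m$ grow. The resulting boosted HP (bHP) filter recovers trends that one pass misses. PS accept Hamilton's (2018) objection that the filter looks ahead, and they suggest that their methods can be modified for prediction.

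This paper asks what boosting achieves when looking ahead is forbidden. One may rerun the bHP filter at each date and keep its end point. One may instead iterate the one-sided filter, and report either the last iterate or an average of the iterates. For a trend of order $d$ observed with a stationary cycle of comparable size, we obtain the following mean squared errors under the best tuning.

| Method | At the current date | Averaged over the sample |
|---|---|---|
| Two-sided bHP, $d\ge3$ | $\gtrsim n^{-4/5}$ | $\gtrsim n^{-5/6}$ |
| One-sided, last iterate | $\asymp n^{-(2d-1)/(2d+1)}$ | |
| One-sided, averaged iterates | $\asymp n^{-(2d-1)/(2d)}$ | $\lesssim n^{-2d/(2d+1)}$ |

The last iterate is inefficient for every $d$. Averaging removes the loss, down to the constant at the current date. For smooth trends, the averaged filter describes even the historical trend better than the filter that sees the whole sample.

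Several lines of earlier work are related. Mei, Phillips and Shi (2024) extend the consistency of the bHP filter to higher order and near-integrated trends, and Biswas, Sabzikar and Phillips (2022) extend it to long memory. Like PS, they treat the two-sided filter through its asymptotic operator form. Wolf, Mokinski and Schüler (2020) adjust a single one-sided pass, and Wildi (2026) uses the bHP nowcast as a numerical benchmark. Bühlmann and Yu (2003) and Park, Lee and Ha (2009) study rates for boosting two-sided smoothers. We know of no corresponding risk theory for boosting a causal smoother.

Some of our tools have precedents. Lemma A.1 is an energy inequality of the kind used for recursive least squares by Hassibi and Kailath (2001). Montes-Rodríguez, Sánchez-Álvarez and Zemánek (2005) found the $m^{-1/2}$ decay of differences of powers of the identity minus the Volterra operator. That averaging improves the behavior of powers is familiar from ergodic theory and from Dungey (2011). The optimal rates and constant that serve as our benchmarks are classical. Our contribution is the duality, the exact rate of the last iterate, and the fact that reweighting the iterates of one fixed, misspecified filter reaches these benchmarks.

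Section 2 gives the algorithms, limit theory, illustrations and a stopping rule. Section 3 concludes. Proofs are in Appendix A.

## 2 The One-Sided Boosted HP Filter

### 2.1 The Boosting Algorithm

We allow $\lambda=\infty$, in which case (1) fits a straight line, and we take $S_1$ and $S_2$ to be identity matrices. With $D'$ the second differencing matrix, $S_n=(I+\lambda DD')^{-1}$, and the two-sided bHP trend is

$$\hat f^{(m)}=\{I-(I-S_n)^m\}x .$$

The one-sided filter is the lower triangular $n\times n$ matrix $H$ with $(Hx)_t=(S_tx_{1:t})_t$. Put

$$T=I-H,\qquad \kappa_t=H_{tt}\in(0,1].$$

Thus $\kappa_t$ is the weight that one pass gives to the current observation. Pass $j+1$ filters the residual $T^jx$ and adds the increment $HT^jx$ to the trend. After $m$ passes the *last iterate* is

$$
\tilde f^{(m)}=\sum_{j=0}^{m-1}HT^jx=(I-T^m)x. \tag{2}
$$

The *tapered filter* downweights late increments by a function $\Omega$:

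$$
\bar f^{(m)}=\sum_{j\ge0}\Omega\Big(\frac jm\Big)HT^jx=\sum_{j\ge1}\Big\{\Omega\Big(\frac{j-1}m\Big)-\Omega\Big(\frac jm\Big)\Big\}\tilde f^{(j)}. \tag{3}
$$

The series converge because the eigenvalues $1-\kappa_t$ of $T$ lie in $[0,1)$. The choice $\Omega(u)=(1-u)_+$ gives the simple mean of the first $m$ iterates. Each pass is one run of a Kalman recursion, and for given $\lambda$ and $m$ no estimate is revised when new data arrive.

We call $\Omega$ a *taper of order $d$* if $\Omega$ and its first $d$ weak derivatives belong to $L_2(0,\infty)$, $\Omega(0)=1$, and $\Omega^{(i)}(0)=0$ for $1\le i<d$. A taper is *flat-top* if it is infinitely differentiable, nonincreasing, equal to one near zero, and zero on $[1,\infty)$. A flat-top taper has every order.

### 2.2 Asymptotic Theory

Let $x_t=f_t+c_t$. The cycle $c_t$ is stationary with mean zero. Its spectral density is $\Gamma(\omega)/2\pi$, where $\Gamma$ is continuous and strictly positive, and $\sigma^2=\Gamma(0)$ is its long run variance. For an integer $d\ge1$, the trend is

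$$
f_t=\sum_{i=0}^{d-1}\beta_i\Big(\frac tn\Big)^i+n^{1/2-d}z_t,\qquad \Delta^dz_t=\eta_t,\qquad z_t=0\ \text{ for } t\le0. \tag{4}
$$

Let $\theta=(\beta_0,\dots,\beta_{d-1},\eta_1,\dots,\eta_n)$, and let $\mathcal F_d$ be the set of trends with $\|\theta\|\le1$. This is a discrete Sobolev ball with no boundary conditions. For a linear estimator $k'x$ of $f_n$, define

$$
\mathbb Q_d=\sup_{f\in\mathcal F_d}(k'f-f_n)^2,\qquad \mathbb V=\operatorname{var}(k'c),\qquad \mathbb M_d=\mathbb Q_d+\mathbb V .
$$

Then $\mathbb M_d$ is the largest mean squared error over $\mathcal F_d$. It is also the exact mean squared error for an $I(d)$ stochastic trend, when the entries of $\theta$ have mean zero and unit variance and are uncorrelated with each other and with $c$.

The scaling in (4) makes trend and cycle comparable, so that a consistent filter must separate them. Rescaling the trend simply rescales $\mathbb Q_d$.

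Unless stated otherwise we assume, for a fixed $\mu>0$, that

$$
\mu n^4\le\lambda\le\infty. \tag{5}
$$

Relations written with $\lesssim$, $\gtrsim$, $\asymp$ or $O(\cdot)$ hold for large $n$, with constants depending only on $\mu$, $d$, $\Gamma$ and $\Omega$. All results concern the exact finite sample matrices.

We begin with a benchmark for the two-sided filter.

**Proposition 1.** *Let $f_t=(t/n)^2$. Uniformly in $\lambda\in(0,\infty]$ and $m\ge1$,*

$$
E(\hat f^{(m)}_n-f_n)^2\gtrsim n^{-4/5},\qquad n^{-1}E\|\hat f^{(m)}-f\|^2\gtrsim n^{-5/6}.
$$

*The same bounds hold for every convex combination of the two-sided iterates.*

This quadratic belongs to $\mathcal F_d$ for all $d\ge3$. The operator form used by PS reproduces it exactly, so the obstruction lies in the end corrections. It is the boundary effect that Rice and Rosenblatt (1983) found for smoothing splines, and no amount of two-sided boosting removes it.

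The one-sided theory rests on the Hankel transform

$$(\mathcal HA)(y)=\int_0^\infty J_0(2\sqrt{uy})\,A(u)\,du,$$

where $J_0$ is the Bessel function. By the Plancherel theorem for Hankel transforms, $\mathcal H$ extends to an isometry of $L_2(0,\infty)$ that is its own inverse. Define the bandwidth

$$b=1/(m\kappa_n).$$

Under (5), $\kappa_n\asymp1/n$ and $b\asymp n/m$.

**Theorem 1.** *Let $(a_j)_{j\ge0}$ be square summable and let $F=\sum_ja_jHT^j$.*

*(a) For all $n$ and all $\lambda\in(0,\infty]$, row $t$ of $F$ has squared length at most $\kappa_t\sum_ja_j^2$.*

*(b) Suppose $1/m+m/n\to0$. Let $a$ depend on $n$, with $u\mapsto a_{\lfloor mu\rfloor}$ converging to $A$ in $L_2(0,\infty)$. Let $k'$ be the last row of $F$, with $k_s=0$ for $s\le0$. Then*

$$
b\,k_{n-\lfloor by\rfloor}\to(\mathcal HA)(y)\ \text{ in } L_2(0,\infty),\qquad b\operatorname{var}(k'c)\to\sigma^2\int_0^\infty A^2 .
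$$

**Remarks**

**(i)** Because $\mathcal H$ is its own inverse, every square integrable one-sided kernel arises from some weighting of the increments. The parameter $\lambda$ enters the limit only through the known number $\kappa_n$.

**(ii)** The last iterate has $A=\mathbf 1_{[0,1]}$, whose transform is $J_1(2\sqrt y)/\sqrt y$. This kernel oscillates and decays only like $y^{-3/4}$, so old movements of the trend keep echoing in the current estimate. The next theorem measures the cost.

**Theorem 2.** *For the last iterate $\tilde f_n^{(m)}$ there is a constant $\delta>0$ such that*

$$
\mathbb Q_d\asymp m^{1/2-d}\quad(1\le m\le\delta n),\qquad \mathbb V\asymp\min(m/n,1)\quad(m\ge1).
$$

*Consequently $\inf_m\mathbb M_d\asymp n^{-(2d-1)/(2d+1)}$.*

Tapering squares the order of $\mathbb Q_d$ and leaves the order of $\mathbb V$ unchanged. To describe the best taper, let $\mathcal B$ be the Butterworth polynomial of degree $d$. This is the monic polynomial with zeros in the left half plane and $\mathcal B(s)\mathcal B(-s)=1+(-1)^ds^{2d}$. Define $\Omega_d$ by

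$$\Omega_d(0)=1,\qquad -\int_0^\infty e^{-su}\Omega_d'(u)\,du=1/\mathcal B(s).$$

**Theorem 3.** *Let $\Omega$ be a taper of order $d$.*

*(a) The estimator $\bar f_n^{(m)}$ has $\mathbb Q_d\lesssim m^{1-2d}$ for all $m\ge1$. If $1/m+m/n\to0$, then*

$$
\mathbb Q_d\sim\Big(\frac bn\Big)^{2d-1}\int_0^\infty(\Omega^{(d)})^2,\qquad \mathbb V\sim\frac{\sigma^2}{b}\int_0^\infty\Omega^2. \tag{6}
$$

*(b) With $\Omega=\Omega_d$ and $b\sim b_*:=\sigma^{1/d}n^{1-1/(2d)}$, so that $m\asymp n^{1/(2d)}$,*

$$
\mathbb M_d\sim\frac1{\sin(\pi/2d)}\Big(\frac{\sigma^2}{n}\Big)^{1-1/(2d)}. \tag{7}
$$

*(c) The minimum of $\mathbb M_d$ over all linear estimators of $f_n$ also satisfies (7).*

**Remarks**

**(iii)** When $\theta$ and $c$ are jointly Gaussian, the best linear estimator is the conditional mean. The tapered filter is then asymptotically efficient among all estimators. This includes the random walk, for which Hamilton (2018) regards the HP filter as unsuitable.

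**(iv)** Butterworth filters are the classical optimal filters for integrated trends (Gómez, 2001). Here their impulse response appears as a weighting of *iterations*. The constant in (7) is that of a sharp Sobolev inequality on the half line (Kalyabin, 2004).

We turn to the whole trend path. Early estimates rest on few observations and should use somewhat fewer passes.

**Theorem 4.** *Let $\Omega$ be flat-top. For $2^{-i-1}n<t\le2^{-i}n$, $i\ge0$, put $\bar f_t=\bar f_t^{(m_i)}$ with $m_i=\lceil2^{-i/(4d)}n^{1/(2d+1)}\rceil$. Then*

$$
\sup_{f\in\mathcal F_d}n^{-1}E\|\bar f-f\|^2\lesssim n^{-2d/(2d+1)}.
$$

This is the minimax rate of nonparametric regression for estimators that may use the full sample (Stone, 1982). For $d\ge3$, Theorems 3 and 4 beat the two lower bounds of Proposition 1 by a power of $n$.

### 2.3 Numerical Illustrations

The case $\lambda=\infty$ shows how differently the two forms of boosting work. There $S_n$ is a projection, so two-sided boosting does nothing. In contrast, the last residual from regressing $s^2$ on $(1,s)$ over $s\le t$ is $(t-1)(t-2)/6$. Hence $m$ one-sided passes reduce the trend $t^2$ to the residual $6^{-m}(t-1)(t-2)$, although each pass fits only straight lines.

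Minimizing (6) over $b$ and dividing by (7) gives the following limiting ratios of mean squared error to the optimum. A dash means that the taper does not have order $d$.

| Taper $\Omega(u)$ | $d=1$ | $d=2$ |
|---|---|---|
| $(1-u)_+$ | $2/\sqrt3\approx1.155$ | – |
| $(1-u)_+^2$ | $4/\sqrt{15}\approx1.033$ | – |
| $\frac12(1+\cos\pi u)\mathbf 1\{u\le1\}$ | $\sqrt3\pi/4\approx1.360$ | $\pi/\sqrt8\approx1.111$ |
| $\Omega_1=e^{-u}$ | $1$ | – |
| $\Omega_2=e^{-u/\sqrt2}\big(\cos\frac u{\sqrt2}+\sin\frac u{\sqrt2}\big)$ | $\sqrt{3/2}\approx1.225$ | $1$ |

For a random walk, the simple mean of the iterates comes within 16 percent of the optimum. The corresponding ratio for the last iterate diverges like $n^{1/6}$.

These approximations need $m\kappa_n$ to be small, which favors a large $\lambda$. In long samples $\kappa_n$ is about $0.2$ at $\lambda=1600$ and about $4/n$ at $\lambda=\infty$.

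### 2.4 Stopping Criterion

With a flat-top taper, only $m$ depends on the unknown order $d$. It can be chosen by the method of Lepski (1990). Suppose a bound $\bar\sigma^2\ge\max\Gamma$ is available. Let $\mathcal M$ be the set of powers of two in $[1,n]$, and put $\tau_m=\bar\sigma(8m\kappa_n\log n)^{1/2}$. Define

$$
\hat m=\min\big\{m\in\mathcal M:\ |\bar f_n^{(m)}-\bar f_n^{(l)}|\le4\tau_l\ \text{ for all } l\in\mathcal M,\ l\ge m\big\}.
$$

**Theorem 5.** *Let $c$ be Gaussian and $\Omega$ flat-top. For every $d\ge1$, with a constant that also depends on $\bar\sigma$,*

$$
\sup_{f\in\mathcal F_d}E(\bar f_n^{(\hat m)}-f_n)^2\lesssim(\log n/n)^{1-1/(2d)} .
$$

One automated procedure thus achieves the optimal rate, up to a logarithm, for all orders at once.

## 3 Conclusion

The HP filter can be boosted in real time, provided that the iterates are averaged. Rerunning the two-sided bHP filter at each date leaves an end point bias that caps its rate. Iterating the one-sided filter removes the cap, but the last iterate is inefficient. Tapering gives the optimal rate for every order of integration and, with the right weights, the optimal constant.

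The findings are theoretical, and we have not assessed them on simulated or observed data. The exact constant requires knowledge of $d$ and the signal-to-noise ratio. The stopping rule is justified only for Gaussian cycles with a known spectral bound.

## Appendix A: Proofs

Data vectors are extended by zero to $t\le0$. We first prove three lemmas about $H$.

**Lemma A.1.** *For all $\lambda\in(0,\infty]$, all $x$ and all $t\le n$,*

$$
\|(Tx)_{1:t}\|^2+(Hx)_t^2/\kappa_t\le\|x_{1:t}\|^2, \tag{A1}
$$

$$
\sum_{j\ge0}(HT^jx)_t^2\le\kappa_t\|x_{1:t}\|^2. \tag{A2}
$$

*Proof.* The minimum in (1) is $E_t=x_{1:t}'(I-S_t)x_{1:t}$. Restricting the minimizer to its first $t-1$ coordinates gives $E_t\ge E_{t-1}+(Tx)_t^2$. Hence

$$\|(Tx)_{1:t}\|^2\le\|x_{1:t}\|^2-x_{1:t}'S_tx_{1:t}.$$

Cauchy–Schwarz for the positive semidefinite matrix $S_t$ gives $(Hx)_t^2\le\kappa_t\,x_{1:t}'S_tx_{1:t}$. This proves (A1). Applying (A1) to $T^jx$ and summing over $j$ proves (A2). ∎

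The HP trend is the best linear unbiased predictor in an auxiliary model (Harvey and Jaeger, 1993). In that model the noise is white with unit variance, the second differences of the trend are white with variance $\epsilon=1/\lambda$, and the initial level and slope are unknown. So $\ell=Hx$ obeys the Kalman recursion. Starting from $\ell_2=x_2$ and the slope $w_2=x_2-x_1$, for $t\ge3$,

$$
\ell_t=\ell_{t-1}+w_{t-1}+p_t(x_t-\ell_t),\qquad w_t=w_{t-1}+q_t(x_t-\ell_t). \tag{A3}
$$

Here $\Pi_t=\begin{pmatrix}p_t&q_t\\q_t&r_t\end{pmatrix}$ is the one-step prediction error covariance of level and slope, and $\kappa_t=p_t/(1+p_t)$. The Riccati equations are

$$
\Delta r_{t+1}=\epsilon-\frac{q_t^2}{1+p_t},\qquad \Delta q_{t+1}=r_{t+1}-\frac{p_tq_t}{1+p_t},\qquad \Delta p_{t+1}=r_{t+1}+\frac{2q_t-p_t^2}{1+p_t}. \tag{A4}
$$

Write $\alpha_t=q_t/p_t$.

**Lemma A.2.** *Assume (5).*

*(a) For $3\le t\le n$, $p_t\asymp\kappa_t\asymp1/t$. For each fixed $j\ge0$ and $j+3\le t\le n$, both $\Delta^jp_t$ and $\Delta^j\alpha_t$ are $O(t^{-1-j})$, and $\Delta^j(1/p_t)=O(t^{1-j})$.*

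*(b) For $2\le s\le t\le n$, $\prod_{i=s+1}^t|1-\alpha_i|\lesssim(s/t)^{3/2}$.*

*(c) For $n/2\le s\le t\le n$, $H_{ts}=\kappa_n\{1+O((n-s)/n)\}$.*

*Proof.* When $\epsilon=0$, least squares gives the matrix $\Pi_t^0$ with entries

$$
p_t^0=\frac{4t-2}{(t-1)(t-2)},\qquad q^0_t=\frac6{(t-1)(t-2)},\qquad r^0_t=\frac{12}{t(t-1)(t-2)}.
$$

In general $\Pi_t^0\le\Pi_t\le\Pi_t^0+\epsilon M_t$. The left inequality is the Gauss–Markov theorem, and the right side is the error covariance of least squares extrapolation.

The least squares weights for level and slope have $\ell_1$ norms $O(1)$ and $O(1/t)$. Up to date $t$, twice summed unit white noise has variance $O(t^3)$ and its slope has variance $O(t)$. So the diagonal entries of $M_t$ are $O(t^3)$ and $O(t)$. It follows that

$$p_t-p_t^0=O(\epsilon t^3),\qquad q_t-q_t^0=O(\epsilon t^2),\qquad r_t-r_t^0=O(\epsilon t).$$

Since $\epsilon t^4\le1/\mu$ and $p_t\ge p_t^0$, we get $p_t\asymp t^{-1}$, $q_t=O(t^{-2})$ and $r_t=O(t^{-3})$.

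Now difference the equations in (A4) repeatedly, in the order shown. Induction with the product and quotient rules gives $\Delta^jr_t=O(t^{-3-j})$, $\Delta^jq_t=O(t^{-2-j})$ and $\Delta^jp_t=O(t^{-1-j})$. The same rules give the bounds for $1/p_t$ and $\alpha_t$.

For (b), note that $\alpha_i=3/(2i-1)+O(\epsilon i^3)$ and $\sum_{i\le n}\epsilon i^3\le1/\mu$.

For (c), let $x$ be the $s$th unit vector in (A3). Then $\ell_s=\kappa_s$ and $w_s=O(n^{-2})$. For $t>s$,

$$(1+p_t)\ell_t=\ell_{t-1}+w_{t-1},\qquad w_t=w_{t-1}-q_t\ell_t .$$

Thus $|\ell_t|+n|w_t|$ grows by at most a factor $1+O(1/n)$ per step and remains $O(1/n)$. Therefore $\Delta\ell_t=O(n^{-2})$. Since $\kappa_s-\kappa_n=O((n-s)n^{-2})$ by (a), the claim follows. ∎

Put $|f|_j=\max_{0\le i\le j}\max_{1\le t\le n}t^i|\Delta^if_t|$, and set $1/p_1=1/p_2=0$.

**Lemma A.3.** *Assume (5). For every vector $f$ and each fixed $d\ge1$, uniformly in $t$,*

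$$
(H^{-d}f)_t=p_t^{-d}\Delta^df_t+O(|f|_{d-1}). \tag{A5}
$$

*In particular, uniformly over $f\in\mathcal F_d$, the vector $g=H^{-d}f$ satisfies*

$$
g_t=n^{1/2-d}p_t^{-d}\eta_t+O(1),\qquad g_t^2\lesssim t\eta_t^2+1. \tag{A6}
$$

*Proof.* All bounds are immediate for bounded $t$, so we may assume that the differences below involve only dates after 2. Setting $\ell=f$ in (A3) gives

$$
(H^{-1}f)_t=f_t+\frac{\Delta f_t-w_{t-1}}{p_t},\qquad \Delta w_t=\alpha_t(\Delta f_t-w_{t-1}). \tag{A7}
$$

With $\alpha_2=1$, we have $w_t=\sum_{s=2}^t\pi_s\Delta f_s$, where $\pi_s=\alpha_s\prod_{i=s+1}^t(1-\alpha_i)$. By Lemma A.2, $\pi_t=O(t^{-1})$, $\pi_2=O(t^{-3/2})$, and

$$
\pi_{s+1}-\pi_s=(\alpha_{s+1}-\alpha_s+\alpha_s\alpha_{s+1})\prod_{i=s+2}^t(1-\alpha_i)=O(s^{-1/2}t^{-3/2}).
$$

Summation by parts gives $|w_t|\lesssim|f|_0/t$. Differencing the second equation of (A7) then gives $|\Delta^jw_t|\lesssim t^{-1-j}|f|_j$ by induction. The product rule applied to the first equation yields

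$$
\Delta^j(H^{-1}f)_t=p_t^{-1}\Delta^{j+1}f_t+O(t^{-j}|f|_j).
$$

In particular $|H^{-1}f|_j\lesssim|f|_{j+1}$. Hence, for $1\le i\le d$,

$$
\Delta^{d-i}(H^{-i}f)_t=p_t^{-1}\Delta^{d-i+1}(H^{1-i}f)_t+O(t^{i-d}|f|_{d-1}).
$$

Multiplying by $p_t^{i-d}=O(t^{d-i})$ and summing over $i$ proves (A5).

For $f\in\mathcal F_d$, Cauchy–Schwarz gives $|\Delta^jz_t|\le t^{d-j-1/2}$ for $j<d$, so $|f|_{d-1}\lesssim1$. Also $\Delta^df_t=n^{1/2-d}\eta_t$ for $t>d$. This proves (A6). ∎

**Proof of Proposition 1.** Let $K=DD'$. The residual operator is $\psi(K)$, where $\psi$ is nondecreasing, takes values in $[0,1]$, and has $\psi(0)=0$. We use only these properties, which are preserved by convex combinations. Choose an orthonormal eigenbasis of $K$ whose members are symmetric or antisymmetric under time reversal. Let $\varrho$ be the measure that puts mass $u_n^2$ at the eigenvalue of each symmetric member $u$.

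*(i) An eigenvector inequality.* If $Ku=\nu u$ with $\nu>0$, we claim that

$$
u_1(u_1-u_2)\gtrsim\nu^{1/4}u_1^2. \tag{A8}
$$

We may rescale so that $u_1=1$. The eigenvalue equation gives $\Delta^2u_{t+2}=\nu\sum_{s\le t}(t-s+1)u_s$. Since $u$ sums to zero, there is a first $l\ge1$ with $u_{l+1}<1/2$. For $3\le t\le l+1$ we have $\Delta^2u_t\ge\frac\nu2\binom{t-1}2$. Summing twice, and using $\nu\le16$,

$$
l(u_1-u_2)>\frac12+\frac\nu2\binom{l+2}4\ge\frac12+\frac{\nu(l^4-1)}{48}\ge\frac16+\frac{\nu l^4}{48}\gtrsim\nu^{1/4}l.
$$

This proves (A8).

Now $Kf=2n^{-2}(1,-1,0,\dots,0,-1,1)'$. So $\nu u'f$ is zero for antisymmetric $u$ and equals $4n^{-2}(u_1-u_2)$ for symmetric $u$. By (A8),

$$
(\psi(K)f)_n\gtrsim n^{-2}\int_{\nu>0}\psi\,\nu^{-3/4}d\varrho,\qquad \|\psi(K)f\|^2\gtrsim n^{-4}\int_{\nu>0}\psi^2\nu^{-3/2}d\varrho. \tag{A9}
$$

*(ii) The measure $\varrho$.* Let $z\to0$ with $n^4z\to\infty$. Then

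$$
R(z):=\int\frac{z\,d\varrho}{z+\nu}=\max_{u\text{ symmetric}}\frac{u_n^2}{\|u\|^2+\|D'u\|^2/z}\asymp z^{1/4}.
$$

For the lower bound, place a smooth bump of width $l=\lceil z^{-1/4}\rceil$ at each end. For the upper bound, use $u_n^2\lesssim l^{-1}\|u\|^2+l^3\|D'u\|^2$. This holds because, on the last $l$ dates, $u$ is within $O(l^{3/2}\|D'u\|)$ of a linear function.

The ranges $\nu<z/C$ and $\nu>Cz$ contribute at most $2R(z/C)$ and $2R(Cz)/C$ to $R(z)$. For a large fixed $C$, it follows that $\varrho[z/C,Cz]\gtrsim z^{1/4}$. Replacing $z$ by $z/C$ and by $Cz$ shows that both $[z/C^2,z]$ and $[z,C^2z]$ have mass $\gtrsim z^{1/4}$.

Also, $K$ has $\gtrsim nz^{1/4}$ eigenvalues in $[0,z]$. This follows from the min-max principle, applied to disjoint bumps whose width is a large multiple of $z^{-1/4}$.

*(iii) Bias or variance.* If $\psi(z)\le1/2$, step (ii) shows that the variance at date $n$ and the average variance are both $\gtrsim z^{1/4}$. If $\psi(z)>1/2$, then (A9) shows that the squared bias at date $n$ is $\gtrsim n^{-4}z^{-1}$ and the average squared bias is $\gtrsim n^{-5}z^{-5/4}$. Take $z^{1/4}=n^{-4/5}$ for the first claim and $z^{1/4}=n^{-5/6}$ for the second. ∎

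**Proof of Theorem 1.** By (A2) and Cauchy–Schwarz, $(Fx)_t^2\le\kappa_t\|x\|^2\sum_ja_j^2$ for all $x$. This is (a).

Since $b\kappa_n=1/m$, part (a) says that the linear map from $a_{\lfloor m\cdot\rfloor}$ to $bk_{n-\lfloor b\cdot\rfloor}$ is a contraction in $L_2(0,\infty)$. Its kernel at $(u,y)$ is $(HT^j)_{n,n-l}/\kappa_n$, where $j=\lfloor mu\rfloor$ and $l=\lfloor by\rfloor$.

The entry $(H^{i+1})_{n,n-l}$ is a sum over $\binom{l+i}i$ nonincreasing chains of dates. Since $l=o(n)$, Lemma A.2(c) gives

$$
\frac{(HT^j)_{n,n-l}}{\kappa_n}=\sum_{i=0}^j(-1)^i\binom ji\binom{l+i}i\kappa_n^i\{1+O(l/n)\}^{i+1}\to\sum_{i\ge0}\frac{(-uy)^i}{(i!)^2}=J_0(2\sqrt{uy}).
$$

For large $n$ the $i$th term is at most $2\{2u(y+1)\}^i/i!$ in absolute value. This justifies the limit and shows that convergence is bounded on compact sets.

Truncate $a$ to $j<mU$, control the remainder by the contraction property, and let $U\to\infty$. This shows that $bk_{n-\lfloor b\cdot\rfloor}\to\mathcal HA$ weakly. Its norm has upper limit at most $\|A\|=\|\mathcal HA\|$, so the convergence is strong.

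In particular $b\|k\|^2\to\int A^2$. Extend $k$ by zero to all integers. Continuity of translation in $L_2(\mathbb R)$ gives $b\|\Delta k\|^2\to0$. If $\hat k$ is the Fourier transform of $k$, the measure $b|\hat k(\omega)|^2d\omega$ therefore concentrates at zero. The variance limit follows from $\operatorname{var}(k'c)=(2\pi)^{-1}\int|\hat k|^2\Gamma$. ∎

**Proof of Theorem 2.**

*(i) Variance.* Let $k'$ be the last row of $I-T^m$, so that $\mathbb V\asymp\|k\|^2$. Theorem 1(a) and $\|T\|\le1$ give $\|k\|^2\le\min(m\kappa_n,4)$.

Suppose that $\|k\|^2/\min(m/n,1)\to0$ along some sequence. The entries of $k$ sum to one, so $\|k\|^2\ge1/n$, which forces $m\to\infty$. Also $k_n=1-(1-\kappa_n)^m\gtrsim\min(m/n,1)$, which forces $m/n\to0$. Theorem 1(b) then gives $\|k\|^2\sim m\kappa_n$, a contradiction.

*(ii) Upper bound for the bias.* Put $\rho_t=(n/t)^{1/2}$ for $t\le n$, $\rho_{n+1}=0$, and $\|x\|_*^2=\sum_t\rho_tx_t^2$. Multiply (A1) by $\rho_t-\rho_{t+1}$, which is $\gtrsim\rho_t\kappa_t$, and sum over $t$. For a constant $C$,

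$$\|Tx\|_*^2+C^{-1}\|Hx\|_*^2\le\|x\|_*^2.$$

Since $H$ and $T$ commute, $\|HT^jx\|_*$ is nonincreasing in $j$. Telescoping gives $(j+1)\|HT^jx\|_*^2\le C\|x\|_*^2$. Splitting $T^m$ into $i$ nearly equal factors yields $\|H^iT^m\|_*\lesssim m^{-i/2}$ for each fixed $i$.

Let $f\in\mathcal F_d$, $g=H^{-d}f$ and $y_j=(T^jf)_n$. By (A6), $\|g\|_*^2\lesssim n$. By (A2),

$$
\sum_{j\ge m}y_j^2\le\kappa_n\|T^mH^{d-1}g\|^2\lesssim m^{1-d},\qquad \sum_{j\ge m}(y_j-y_{j+1})^2\le\kappa_n\|T^mH^dg\|^2\lesssim m^{-d}.
$$

Cauchy–Schwarz now gives $y_m^2=\sum_{j\ge m}(y_j-y_{j+1})(y_j+y_{j+1})\lesssim m^{1/2-d}$.

*(iii) Oscillations that survive $m$ passes.* Fix a smooth function $\phi$ that vanishes on $(-\infty,1/2]$ and has $\phi(1)=1$. Put

$$\Phi_t=-\sum_{s=t+1}^np_s,\qquad x_t^\xi=\phi(t/n)e^{\mathrm i\xi\Phi_t},\qquad 1\le\xi\le\sqrt n,$$

with $x_t^\xi=0$ for $t\le n/2$. Then $\Delta x_t^\xi=\mathrm i\xi p_tx_t^\xi+O(1/n)$. By (A5), $H^{-1}x^\xi=\mathrm i\xi x^\xi+O(1)$ entrywise.

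Define $\zeta$ by $(1-\zeta)^{-1}=\mathrm i\xi+1/2$, so that $|\zeta|=1$. The vector $v=(1-\zeta)H^{-1}x^\xi-x^\xi$ has entries $O(1/\xi)$ and satisfies $Hv=(T-\zeta I)x^\xi$. Since $x_n^\xi=1$, (A2) gives

$$
|(T^mx^\xi)_n-\zeta^m|=\Big|\sum_{j<m}\zeta^{m-1-j}(HT^jv)_n\Big|\le\sqrt{m\kappa_n}\,\|v\|\le C_1\sqrt m/\xi
$$

for a constant $C_1\ge1$. Let $N=\lceil2C_1\sqrt m\rceil$, and choose $\delta$ so that $m\le\delta n$ implies $2N\le\sqrt n$. Then $|(T^mx^\xi)_n|\ge1/2$ for $\xi=N,\dots,2N-1$.

*(iv) Lower bound for the bias.* Choose numbers $\chi_\xi$ of modulus one with $\chi_\xi(T^mx^\xi)_n\ge1/2$, and set

$$
P(u)=\operatorname{Re}\sum_{\xi=N}^{2N-1}\chi_\xi e^{\mathrm i\xi u},\qquad f_t=\phi(t/n)P(\Phi_t).
$$

Then $(T^mf)_n\ge N/2$. This trend has the form (4) with $\beta=0$ and $\|\theta\|^2=n^{2d-1}\|\Delta^df\|^2$.

For $t>n/2$, let $\tilde\Phi$ be the polynomial of degree at most $d$ that interpolates $\Phi$ at $t-d,\dots,t$. By Newton's formula and Lemma A.2(a), $\tilde\Phi^{(j)}=O(n^{-j})$ on $[t-d,t]$ for $j\ge1$. The mean value theorem for differences gives a point $\tau$ in that interval with

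$$|\Delta^df_t|\lesssim n^{-d}\sum_{j=0}^d|P^{(j)}(\tilde\Phi(\tau))|.$$

Replacing $\tilde\Phi(\tau)$ by any $u\in[\Phi_{t-1},\Phi_t]$ changes $P^{(j)}$ by $O(N^{j+2}/n)=O(N^j)$. These intervals have length $\asymp1/n$ and partition a bounded interval. Integrating over them and using Parseval's identity,

$$
\|\theta\|^2\lesssim\sum_{j=0}^d\Big\{\int_0^{2\pi}(P^{(j)})^2+N^{2j}\Big\}\lesssim N^{2d+1}.
$$

Hence $\mathbb Q_d\gtrsim N^{1-2d}\asymp m^{1/2-d}$.

Finally, $\mathbb V\gtrsim1$ when $m>\delta n$, and $m^{1/2-d}+m/n$ is smallest at $m\asymp n^{2/(2d+1)}$. ∎

**Proof of Theorem 3.**

*(a)* Extend $\Omega$ by one to negative arguments and put $a_j=\Omega(j/m)$. Since $\Omega'\in L_2$, we have $a_{\lfloor m\cdot\rfloor}\to\Omega$ in $L_2(0,\infty)$. The variance formula follows from Theorem 1(b).

The number $m^d\Delta^da_j$ is the average of $\Omega^{(d)}$ against a B-spline density on $[(j-d)/m,j/m]$. By Jensen's inequality,

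$$\sum_j(\Delta^da_j)^2\le m^{1-2d}\int(\Omega^{(d)})^2 .$$

Approximating $\Omega^{(d)}$ by continuous functions of compact support shows that $m^d\Delta^da_{\lfloor m\cdot\rfloor}\to\Omega^{(d)}$ in $L_2$.

Let $F=\sum_ja_jHT^j$. Then $F-I=\sum_j(\Delta a_j)T^j$, and each multiplication by $H=I-T$ differences the coefficients once more. With $g=H^{-d}f$,

$$
Ff-f=\sum_{j\ge0}(\Delta^da_j)HT^jg=\sum_{j\ge0}(\Delta^{d+1}a_j)T^jg. \tag{A10}
$$

Since $\|g\|^2\lesssim n$ on $\mathcal F_d$, (A2) gives $\mathbb Q_d\lesssim m^{1-2d}$.

For the constant, let $h'$ be the last row of $m^d\sum_j(\Delta^da_j)HT^j$. By Theorem 1(b), $\|h\|^2\sim b^{-1}\int(\Omega^{(d)})^2$. By the same strong convergence, all but a fraction $o(1)$ of $\|h\|^2$ comes from the last $\sqrt{nb}=o(n)$ dates. On those dates $p_t\sim\kappa_n$, and everywhere $1/p_t\lesssim1/\kappa_n$. Therefore

$$\sum_t|h_t|=o(\sqrt n\,\|h\|),\qquad \sum_th_t^2p_t^{-2d}\sim\kappa_n^{-2d}\|h\|^2.$$

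By (A6) and (A10), uniformly on $\mathcal F_d$,

$$
(Ff-f)_n=m^{-d}\Big\{n^{1/2-d}\sum_th_tp_t^{-d}\eta_t+o(\sqrt n\,\|h\|)\Big\}.
$$

Maximize over $\|\theta\|\le1$, noting that $n^{1/2-d}\kappa_n^{-d}\asymp\sqrt n$. The result is $\mathbb Q_d\sim n^{1-2d}(m\kappa_n)^{-2d}\|h\|^2$, which is (6).

*(b)* Put $\gamma=1/\sin(\pi/2d)$. The zeros of $\mathcal B$ lie on the unit circle and sum to $-\gamma$, and $\mathcal B(0)=1$. So the coefficients of $s$ and of $s^{d-1}$ in $\mathcal B$ both equal $\gamma$.

The function $W=-\Omega_d'$ decays exponentially, integrates to one, and solves $\mathcal B(d/du)W=0$. Its initial values are

$$W^{(i)}(0)=0\ \ (i<d-1),\qquad W^{(d-1)}(0)=1,\qquad W^{(d)}(0)=-\gamma.$$

Thus $\Omega_d$ is a taper of order $d$. The Laplace transforms of $\Omega_d$ and $\Omega_d^{(d)}$ are $(1-1/\mathcal B)/s$ and $-s^{d-1}/\mathcal B$. Plancherel's theorem and $|\mathcal B(\mathrm i\omega)|^2=1+\omega^{2d}$ give

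$$
\int_0^\infty\{\Omega_d^2+(\Omega_d^{(d)})^2\}=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\{1/\mathcal B(\mathrm i\omega)\}}{\omega^2}\,d\omega=\int_0^\infty uW(u)\,du=\mathcal B'(0)=\gamma .
$$

The second equality uses $\int_{\mathbb R}(1-\cos\omega u)\omega^{-2}d\omega=\pi u$. Since $(b_*/n)^{2d-1}=\sigma^2/b_*=(\sigma^2/n)^{1-1/(2d)}$, (7) follows from (6).

*(c)* Let $G$ be smooth on $[0,\infty)$ with bounded support, and take $f_t=G((n-t)/b_*)$. This trend has the form (4) with $\beta=0$ and $\|\theta\|^2\sim(b_*/\sigma^2)\int(G^{(d)})^2$. As in the proof of Theorem 1, the Fourier transform $\hat f$ of $(f_1,\dots,f_n)$ satisfies

$$L^2:=(2\pi)^{-1}\int|\hat f|^2/\Gamma\sim(b_*/\sigma^2)\int G^2 .$$

For every $k$,

$$
|G(0)|\le|k'f-f_n|+|k'f|\le\mathbb Q_d^{1/2}\|\theta\|+\mathbb V^{1/2}L\le\mathbb M_d^{1/2}(\|\theta\|^2+L^2)^{1/2}.
$$

Hence

$$
\liminf_n\frac{b_*}{\sigma^2}\min_k\mathbb M_d\ge\frac{G(0)^2}{\int\{G^2+(G^{(d)})^2\}}.
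$$

By smooth truncation we may take $G=-W^{(d)}$, for which $G(0)=\gamma$. Since $W^{(2d)}=(-1)^{d+1}W$, the denominator is $\int\{(W^{(d)})^2+W^2\}$. Integrating by parts $d$ times shows that it equals $-W^{(d-1)}(0)W^{(d)}(0)=\gamma$. The lower limit is therefore at least $\gamma$, which matches (b). ∎

**Proof of Theorem 4.** For a flat-top taper, $\sum_j|\Delta^{d+1}a_j|\le m^{-d}\int|\Omega^{(d+1)}|$ and $\sum_{j\ge0}a_j^2\le m$. By (A1), $T$ is a contraction on every initial segment of dates, and (A6) gives $\|g_{1:t}\|^2\lesssim t$.

By the last expression in (A10), the sum of squared biases over block $i$ is

$$\lesssim m_i^{-2d}\,2^{-i}n\le2^{-i/2}n^{1/(2d+1)}.$$

The $\kappa_t$ have a bounded sum over each block. By Theorem 1(a), the sum of variances over block $i$ is therefore $\lesssim m_i$. Adding over the $O(\log n)$ nonempty blocks gives a total of order $n^{1/(2d+1)}$. Division by $n$ completes the proof. ∎

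**Proof of Theorem 5.** Write $\bar f^{(m)}_n-f_n=B_m+Z_m$, where $B_m$ is the bias. Theorem 3(a) gives $|B_m|\le Cm^{1/2-d}$. By Theorem 1(a), $Z_m$ is centered Gaussian with variance at most $\bar\sigma^2m\kappa_n$.

Let $m_*$ be the least $m\in\mathcal M$ with $Cm^{1/2-d}\le\tau_m$. Then $m_*\asymp(n/\log n)^{1/(2d)}$, and $\tau_{m_*}^2$ has the order claimed in the theorem.

The event that $|Z_m|\le\tau_m$ for all $m\in\mathcal M$ fails with probability at most $2|\mathcal M|n^{-4}$. On this event, $|\bar f_n^{(l)}-f_n|\le2\tau_l$ for all $l\ge m_*$ in $\mathcal M$. Hence $\hat m\le m_*$ and $|\bar f_n^{(\hat m)}-f_n|\le6\tau_{m_*}$.

Each error $B_m+Z_m$, $m\in\mathcal M$, has a bounded fourth moment. By Cauchy–Schwarz, the complementary event contributes $O(|\mathcal M|^{3/2}n^{-2})$ to the mean squared error, which is negligible. ∎

## References

Biswas, E., F. Sabzikar and P. C. B. Phillips (2022). Boosting the HP filter for trending time series with long range dependence. Cowles Foundation Discussion Paper 2347.

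Bühlmann, P. and T. Hothorn (2007). Boosting algorithms: regularization, prediction and model fitting. *Statistical Science* 22, 477–505.

Bühlmann, P. and B. Yu (2003). Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association* 98, 324–339.

Dungey, N. (2011). Subordinated discrete semigroups of operators. *Transactions of the American Mathematical Society* 363, 1721–1741.

Gómez, V. (2001). The use of Butterworth filters for trend and cycle estimation in economic time series. *Journal of Business and Economic Statistics* 19, 365–373.

Hamilton, J. D. (2018). Why you should never use the Hodrick–Prescott filter. *Review of Economics and Statistics* 100, 831–843.

Harvey, A. C. and A. Jaeger (1993). Detrending, stylized facts and the business cycle. *Journal of Applied Econometrics* 8, 231–247.

Hassibi, B. and T. Kailath (2001). $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control* 46, 309–314.

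Hodrick, R. J. and E. C. Prescott (1997). Postwar U.S. business cycles: an empirical investigation. *Journal of Money, Credit and Banking* 29, 1–16.

Kalyabin, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Functional Analysis and Its Applications* 38, 184–191.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Mei, Z., P. C. B. Phillips and Z. Shi (2024). The boosted Hodrick–Prescott filter is more general than you might think. *Journal of Applied Econometrics* 39. arXiv:2209.09810.

Montes-Rodríguez, A., J. Sánchez-Álvarez and J. Zemánek (2005). Uniform Abel–Kreiss boundedness and the extremal behaviour of the Volterra operator. *Proceedings of the London Mathematical Society* 91, 761–788.

Park, B. U., Y. K. Lee and S. Ha (2009). $L_2$ boosting in kernel regression. *Bernoulli* 15, 599–613.

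Phillips, P. C. B. and S. Jin (2021). Business cycles, trend elimination, and the HP filter. *International Economic Review* 62, 469–520.

Phillips, P. C. B. and Z. Shi (2021). Boosting: why you can use the HP filter. *International Economic Review* 62, 521–570. arXiv:1905.00175.

Rice, J. and M. Rosenblatt (1983). Smoothing splines: regression, derivatives and deconvolution. *Annals of Statistics* 11, 141–156.

Stock, J. H. and M. W. Watson (1999). Forecasting inflation. *Journal of Monetary Economics* 44, 293–335.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Wildi, M. (2026). Zero crossings on the accuracy-smoothness frontier: maximal monotone and minimal inflection non stationary predictors. arXiv:2610.41963.

Wolf, E., F. Mokinski and Y. Schüler (2020). On adjusting the one-sided Hodrick–Prescott filter. Deutsche Bundesbank Discussion Paper 11/2020.
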